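# A Critical Time Horizon for Adjoint-Optimized Neural PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network in the source term of a partial differential equation (PDE) can be fitted to data by gradient descent, with the gradient supplied by an adjoint PDE. For semilinear parabolic equations, Riedl, Sirignano and Spiliopoulos proved that this method converges globally in the infinite-width limit, although the limit problem is non-convex. We determine how far their theorem can be made quantitative. The answer depends on an explicit critical value $T_*$ of the physical time horizon. For nonlinearities with $|q_u|\le c_q$, it is given by
$$c_qT_*=\arctan\tfrac12+\tfrac12\log5=1.268\ldots$$
If $T<T_*$, the loss obeys the error bound of a convex problem, with a constant independent of the diffusion coefficient $\nu$, the domain and the network. If $T>T_*$, no rate holds uniformly in $\nu$, for any network, even for noise-free data generated by one fixed smooth source. For tanh networks with Gaussian initialization, the loss can stay at its initial value, up to a vanishing error, for a training time exponential in a power of $1/\nu$. If an arbitrarily small fixed data error is allowed, the worst-case time needed to halve the loss is $\exp(\Theta(\nu^{-1/3}))$.

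## 1 Introduction

Physical models often contain terms that are not known from first principles. Scientific machine learning represents such terms by neural networks (NNs) and trains them until the PDE solution matches observations. The gradient of the mismatch is obtained from one adjoint solve. Many applications, turbulence modeling among them [15], combine nonlinear dynamics with weak diffusion.

Convergence of this method was studied for linear PDEs in [16] and for semilinear parabolic PDEs by Riedl, Sirignano and Spiliopoulos [11]. The latter work identifies two difficulties: the limiting NN kernel has no spectral gap, and the loss remains non-convex at infinite width. It shows that they do not prevent convergence, but gives no rate. We ask whether they can make convergence slow when the unknown source is easy to represent.

Let $D\subset\mathbb R^d$ be a bounded domain, $D_T=(0,T)\times D$ and $\nu\in(0,1]$. We write $u=S(g)$ for the solution of
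$$\partial_tu-\nu\Delta u-q(t,x,u)=g\ \text{ in }D_T,\qquad u=0\ \text{ on }[0,T]\times\partial D,\qquad u(0,\cdot)=f. \tag{1.1}$$
Given data $h$, the loss is $\mathcal J(g)=\frac12\|S(g)-h\|^2_{L_2(D_T)}$. With $y=(t,x)$, the source is modeled by the NN
$$N^{-\beta}\sum_{i=1}^Nc^i\sigma(\omega^i\cdot y+\eta^i),\qquad \beta\in(\tfrac12,1),$$
whose neurons are initialized independently with law $\mu_0$. By [11, Theorem 1.1], the limit of gradient descent as $N\to\infty$ is
$$\frac{d}{ds}g_s=-T_{B_0}\widehat u_s,\qquad g_0=0. \tag{1.2}$$
Here $u_s=S(g_s)$, and the adjoint solves
$$-\partial_t\widehat u_s-\nu\Delta\widehat u_s-q_u(t,x,u_s)\widehat u_s=u_s-h$$
with zero boundary and terminal values. The integral operator $T_{B_0}$ has the neural tangent kernel
$$B_0(y,y')=\int\Phi(y)\cdot\Phi(y')\,d\mu_0,\qquad \Phi(y)=\big(\sigma(\omega\cdot y+\eta),\ c\,\sigma'(\omega\cdot y+\eta)\,(y,1)\big)\in\mathbb R^{d+3}.$$
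We measure training time by the accumulated learning rate $s=\int_0^\tau\alpha_{\tau'}\,d\tau'$. The reproducing kernel Hilbert space of $B_0$ is denoted by $\mathcal H$.

We classify nonlinearities by the range of their slopes,
$$|q_u-\lambda|\le L,\qquad\lambda\in\mathbb R,\quad L>0. \tag{1.3}$$
The **critical horizon** of this class is
$$T_*(\lambda,L)=\int_0^\infty\frac{dR}{F(R)},\qquad F(R)=1+2\lambda R+\max\{2LR,\,L^2R^2\}, \tag{1.4}$$
provided $\lambda>-5L/4$. This is exactly the condition for $F$ to be positive on $[0,\infty)$. Otherwise we set $T_*=\infty$. Three cases are of particular interest.

| Range of slopes | Critical horizon |
|---|---|
| $-c_q\le q_u\le c_q$, as in [11] | $T_*=(\arctan\frac12+\frac12\log5)/c_q$ |
| $-c_q\le q_u\le0$ | $T_*=6/c_q$ |
| $-b\le q_u\le-a<0$ | $T_*=\infty$ if and only if $b\le9a$ |

Admissible problems $(q,f,h)$ and admissible NNs are those of [11], subject to (1.3); see Section 2.1. Below the critical horizon, non-convexity costs only a constant factor.

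**Theorem 1.1 (Convex rate below the critical horizon).** *Let $T<T_*$. There is a constant $C$, depending only on $\lambda,L,T$, such that for every $D$, $\nu$, admissible problem and admissible NN,*
$$\mathcal J(g_s)\le C\inf_{\phi\in\mathcal H}\Big(\mathcal J(\phi)+\frac{\|\phi\|_{\mathcal H}^2}{s}\Big)\qquad\text{for all }s>0.$$

For noise-free data $h=S(g^\dagger)$ with $g^\dagger\in L_2(D_T)$, this gives
$$\mathcal J(g_s)\le C\inf_{\phi\in\mathcal H}\Big(\|\phi-g^\dagger\|^2_{L_2(D_T)}+\frac{\|\phi\|^2_{\mathcal H}}s\Big). \tag{1.5}$$
The right-hand side tends to zero and does not involve $\nu$, $q$ or $f$.

Our main result is that every bound of this kind fails as soon as $T>T_*$. Let $\mathcal P_n$ be the space of polynomials in $y$ of degree at most $n$, and set
$$E_n^2=\int\operatorname{dist}_{L_2(D_T)}\big(\Phi,\mathcal P_n^{\,d+3}\big)^2\,d\mu_0 .$$
Then $E_n\to0$ for every admissible NN. We call the NN *standard* if $\sigma=\tanh$ and $(\omega,\eta)$ is a standard Gaussian vector, as in the experiments of [11]. In that case $E_n\le Ce^{-\kappa n^{2/3}}$ for some $\kappa>0$ (Lemma 3.1).

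**Theorem 1.2 (Plateaus above the critical horizon).** *Let $T>T_*$ and fix $D$. There are a source $g^\dagger=g^\dagger(t)\in C^\infty([0,T])$ and constants $j_0,C_0,\gamma>0$ with the following property. For every sufficiently small $\nu$ there is an admissible problem with*
$$f=0,\qquad q\in C^\infty,\qquad|q_{uu}|\le C_0,\qquad j_0\le\mathcal J(0)\le C_0, \tag{1.6}$$
*and with noise-free data $h=S(g^\dagger)$, such that every admissible NN satisfies*
$$\mathcal J(g_s)\ge\mathcal J(0)-CE_n\qquad\text{for all }s\le\frac1{CE_n},\qquad\text{where }n=\lfloor\nu^{-\gamma}\rfloor .$$
*The constant $C$ may depend on the NN, but not on $\nu$.*

If a small data error is allowed, we can identify the exact exponent for the standard NN.

**Theorem 1.3 (Length of the plateau).** *Fix $D,T,\lambda,L$ and a standard NN.*

*(i) There is a constant $C$ such that for all $\nu$, all admissible problems, all $\phi\in\mathcal H$ and all $s>0$,*
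$$\mathcal J(g_s)\le2\mathcal J(\phi)+\frac{\|\phi\|^2_{\mathcal H}+e^{C\nu^{-1/3}}\mathcal J(0)}{s}.$$

*(ii) Let $T>T_*$, and let $g^\dagger,j_0,C_0$ be as in Theorem 1.2. For every $\varepsilon>0$ there is $\kappa>0$ such that, for all sufficiently small $\nu$, some admissible problem satisfies (1.6), $\mathcal J(g^\dagger)\le\varepsilon$ and*
$$\mathcal J(g_s)\ge\mathcal J(0)-e^{-\kappa\nu^{-1/3}}\qquad\text{for all }s\le e^{\kappa\nu^{-1/3}}.$$

Fix $\varepsilon\le j_0/8$ and consider all problems with (1.6) and $\mathcal J(g^\dagger)\le\varepsilon$. Apply (i) with a fixed $\phi$ close to $g^\dagger$. Together with (ii), this shows that the worst-case time needed to halve the loss is $\exp(\Theta(\nu^{-1/3}))$.

### 1.1 Contributions

We locate the horizon up to which the convergence theorem of [11] holds at a rate independent of the diffusion. We also determine how badly this fails beyond that horizon. The examples satisfy all hypotheses of [11]. They exist even in dissipative classes, so they do not rely on unstable dynamics. To our knowledge, neither the threshold nor a lower bound of this type was previously known.

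Several lines of earlier work are close to ours.

- **Wide-network training for PDEs.** Recent results treat residual minimization for semilinear elliptic equations [17] and second-order methods for linear equations [12]. They prove that the loss vanishes for a fixed PDE, and [12] gives rates for finitely many eigenmodes.
- **Nonlinear inverse problems.** Gradient methods are classically analyzed under tangential cone conditions [2, 13, 18], which have been verified locally for parabolic problems [5]. Our upper bounds use the distance argument of that literature. Inequality (4.2) is a condition of the type introduced by Kindermann [6]. Proposition 4.1 is a global weak tangential cone condition, and its range of validity is optimal.
- **Variational data assimilation.** Short observation windows are known to give uniqueness of minimizers [1], while long windows can produce secondary minima [9]. Those works concern an unknown initial state. In our problem every critical point in function space is a global minimizer, since $\widehat u=0$ forces $u=h$.
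- **Oscillatory targets.** NNs receive very small gradients from oscillatory targets [10, 14], and we use this effect. Here, however, the function to be learned is fixed, smooth and constant in space. The oscillations appear in the adjoint.

### 1.2 Organization

Section 2 collects the assumptions and explains the mechanism. Section 3 contains the estimates for the NN kernel, and Section 4 proves the upper bounds. Section 5 constructs the hard PDEs. Section 6 proves the lower bounds and ends with a consequence for training on two trajectories.

### 1.3 Notation

The norm and scalar product of $L_2(D_T)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line and never depend on $\nu$ or $s$. We put $\Lambda=|\lambda|+L$ and
$$\mathcal Q(\psi)=(\psi,T_{B_0}\psi)=\int\Big|\int_{D_T}\psi\,\Phi\,dy\Big|^2d\mu_0 .$$

For measurable $V$ with $|V|\le\Lambda$, let
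$$A_V=\partial_t-\nu\Delta-V,\qquad A_V^*=-\partial_t-\nu\Delta-V .$$
Both carry zero boundary values. The first carries zero initial values and the second zero terminal values. By the energy estimate and the maximum principle, their inverses have norm at most $Te^{\Lambda T}$ on $L_2(D_T)$ and on $L_\infty(D_T)$.

## 2 Discussion of the Main Results

### 2.1 Assumptions

**Assumption 2.1 (Admissible problems).** The domain $D$ is bounded and connected, with $C^2$ boundary. The function $q$ is Hölder continuous in $(t,x)$ and grows at most linearly in $u$. Its derivative $q_u$ is continuous and satisfies (1.3), and $q_{uu}$ is bounded. The initial value $f\in C^2(\overline D)$ vanishes on $\partial D$, and $h\in L_2(D_T)$ is continuous.

**Assumption 2.2 (Admissible NNs).** The activation $\sigma$ is bounded and non-constant, with a bounded Lipschitz derivative. Under $\mu_0$, the weight $c$ is centered, bounded and independent of $(\omega,\eta)$. The law of $(\omega,\eta)$ has finite moments of order $\max\{4,d+2\}$ and charges every set of positive Lebesgue measure.

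### 2.2 The Training Dynamics as a Gradient Flow

We use three facts from [11], valid under these assumptions.

1. Equation (1.2) has a unique global solution, and $s\mapsto\widehat u_s$ is continuous in $L_2(D_T)$ (Lemma 2.8 and Remark 2.9 there).
2. The operator $T_{B_0}$ is compact, self-adjoint and strictly positive (Lemmas 4.7 and 4.8).
3. The loss satisfies $\frac d{ds}\mathcal J(g_s)=-\mathcal Q(\widehat u_s)$ (Proposition 5.1).

The space $\mathcal H$ is the range of $T_{B_0}^{1/2}$, with $\|T_{B_0}^{1/2}\psi\|_{\mathcal H}=\|\psi\|$. It is dense in $L_2(D_T)$, and $\langle T_{B_0}\psi,\phi\rangle_{\mathcal H}=(\psi,\phi)$. Hence, for $\phi\in\mathcal H$,
$$\Big\|\frac{d}{ds}g_s\Big\|_{\mathcal H}^2=-\frac d{ds}\mathcal J(g_s),\qquad\frac12\frac d{ds}\|g_s-\phi\|_{\mathcal H}^2=-(\widehat u_s,g_s-\phi). \tag{2.1}$$
With $C_B=\operatorname{ess\,sup}|\Phi|$ we also have
$$|(\psi,\phi)|\le\mathcal Q(\psi)^{1/2}\|\phi\|_{\mathcal H},\qquad\|\phi\|_{L_\infty}\le C_B\|\phi\|_{\mathcal H}. \tag{2.2}$$
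The second bound follows from the first because $\mathcal Q(\psi)^{1/2}\le C_B\|\psi\|_{L_1}$.

For two sources $g$ and $\phi$, define the tangent and secant slopes
$$V=q_u(\cdot,S(g)),\qquad W=\int_0^1q_u\big(\cdot,rS(g)+(1-r)S(\phi)\big)\,dr .$$
Both take values in $[\lambda-L,\lambda+L]$. If $\widehat u$ is the adjoint belonging to $g$, then
$$\widehat u=(A_V^*)^{-1}(S(g)-h),\qquad S(g)-S(\phi)=A_W^{-1}(g-\phi). \tag{2.3}$$
In particular $S$ is Lipschitz on $L_2(D_T)$ uniformly in $\nu$, which explains (1.5).

### 2.3 Mechanism Behind the Threshold

By (2.1) and (2.3), the flow approaches a source $\phi$ that fits the data whenever $A_V^{-1}(g_s-\phi)$ and $A_W^{-1}(g_s-\phi)$ are positively correlated. A Riccati equation shows that this always holds for $T<T_*$. For $T>T_*$, the counterexamples are built in three steps.

**Step 1: Two phases with opposite adjoints.** The extremal trajectory of the Riccati equation leads to two scalar ODEs with the same true source. At $g=0$, their adjoints are exact negatives of each other.

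**Step 2: Lamination.** We arrange the two phases in thin alternating layers. The adjoint at $g=0$ then has size one, but is almost orthogonal to all smooth functions.

**Step 3: Trapping.** Both phases are linear near $u=0$. The initial point is therefore almost a local minimizer in $\mathcal H$, and the flow leaves it very slowly.

**Remark 2.3 (Both difficulties are needed).** If $q$ is affine in $u$, then $V=W$. The proof of Theorem 1.1 then works for every $T$, however fast the coefficients oscillate. If the kernel had a spectral gap, (4.2) would hold with a constant independent of $\nu$. The plateaus thus come from the combination of the two difficulties identified in [11].

**Remark 2.4 (Scope).** The hard nonlinearities depend on $\nu$ and oscillate in $x$, while the bounds on $q_u$ and $q_{uu}$ stay fixed. We do not decide the case $T=T_*$, and we do not claim that $\gamma$ is optimal. The theorems concern infinite width. For fixed $\nu$ and $s$, the finite-width loss converges to $\mathcal J(g_s)$ in probability by [11, Theorem 1.1].

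## 3 Resolution of the NN Kernel

### 3.1 Upper Bounds for $\mathcal Q$

**Lemma 3.1.** *If $\psi\perp\mathcal P_n$, then $\mathcal Q(\psi)^{1/2}\le E_n\|\psi\|$. Moreover $E_n\to0$, and $E_n\le Ce^{-\kappa n^{2/3}}$ for a standard NN.*

*Proof.* For the first claim, subtract from $\Phi$ its best polynomial approximation. The second follows from the density of polynomials and dominated convergence.

For a standard NN, put $M=1+|\omega|\sup_{D_T}|y|$. The functions $r\mapsto\sigma(Mr+\eta)$ and $r\mapsto\sigma'(Mr+\eta)$ are holomorphic and uniformly bounded on $|\operatorname{Im}r|\le1/M$. By Bernstein's theorem [19, Theorem 8.2], polynomials of degree $n-1$ approximate them on $[-1,1]$ with error at most $CMe^{-\kappa n/M}$. We use this with $r=\omega\cdot y/M$ when $|\omega|\le n^{1/3}$. The remaining $\omega$ have probability at most $Ce^{-\kappa n^{2/3}}$, and $\Phi$ is bounded. ∎

**Lemma 3.2.** *Consider a standard NN. Let $m$ be $1$-periodic, with mean zero and $|m|\le1$. Let $P\in C([0,T])$, and let $\chi\in C_c^\infty(D)$ satisfy $|\partial_{x_1}^j\chi|\le C^{j+1}j!^{3/2}$ for all $j\ge0$. Then, with constants independent of $k\ge1$,*
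$$\mathcal Q\big(P(t)\chi(x)m(kx_1)\big)^{1/2}\le Ce^{-\kappa k^{2/3}}.$$

*Proof.* Cauchy's estimates give $|\partial^j_{x_1}\Phi|\le C^{j+1}j!\,(1+|\omega|)^j$. The $L_2(\mu_0)$ norm of $(1+|\omega|)^j$ is at most $C^{j+1}j!^{1/2}$. By the Leibniz rule, $\sup_y|\partial_{x_1}^j(\chi\Phi)|$ therefore has $L_2(\mu_0)$ norm at most $C^{j+1}j!^{3/2}$.

All iterated mean-zero periodic primitives of $m$ are bounded by $1$. Integrating by parts $j$ times in $x_1$ bounds the left-hand side by $C(Cj^{3/2}/k)^j$. Take $j=\lfloor(k/(eC))^{2/3}\rfloor$. ∎

### 3.2 A Matching Lower Bound for $\mathcal Q$

The next proof uses the classical device of a Fourier transform in the bias [4].

**Lemma 3.3.** *For a standard NN, all sufficiently large integers $n$ and all $\psi\in H^1(D_T)$,*
$$\|\psi\|\le e^{Cn}\mathcal Q(\psi)^{1/2}+Cn^{-3/2}\|\psi\|_{H^1(D_T)}.$$

*Proof.* Let $\mathcal F\psi(\xi)=\int_{D_T}\psi(y)e^{-i\xi\cdot y}dy$ and $G_\omega(\eta)=\int_{D_T}\psi(y)\tanh(\omega\cdot y+\eta)\,dy$. The Fourier transform of $\operatorname{sech}^2$ gives
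$$\int_{\mathbb R}G_\omega'(\eta)e^{in\eta}\,d\eta=\frac{\pi n}{\sinh(\pi n/2)}\,\mathcal F\psi(n\omega). \tag{3.1}$$

Let $|\omega|\le\sqrt n$ and $M=(1+\sup_{D_T}|y|)\sqrt n$. Choose a cutoff $0\le\chi\le1$ that equals $1$ on $[-3M,3M]$, is supported in $[-4M,4M]$, and satisfies $|\chi^{(j)}|\le(Cn/M)^j$ for $j\le n$. Convolving an indicator function with $n$ mollifiers of radius $M/(2n)$ produces such a cutoff; see [3, Section 1.4]. We split the integral in (3.1) with $\chi$ and $1-\chi$.

One integration by parts bounds the first part by $Cn\|G_\omega\|_{L_1(-4M,4M)}$.

On $|\operatorname{Re}\eta|\ge2M$, the function $G'_\omega$ is holomorphic and bounded by $C\|\psi\|e^{-|\operatorname{Re}\eta|}$. Cauchy's estimates on discs of radius $M$ and the Leibniz rule give, for real $\eta$,
$$\big|\partial_\eta^n\big((1-\chi)G_\omega'\big)\big|\le C\|\psi\|\,(Cn/M)^ne^{-|\eta|/2}.$$
After $n$ integrations by parts, the second part is at most $C(C/M)^n\|\psi\|$. Thus
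$$|\mathcal F\psi(n\omega)|\le e^{Cn}\big(\|G_\omega\|_{L_2(-4M,4M)}+n^{-n/2}\|\psi\|\big).$$

The Gaussian density is at least $e^{-Cn}$ on $\{|\omega|\le\sqrt n,\ |\eta|\le4M\}$, and $\int G_\omega(\eta)^2d\mu_0\le\mathcal Q(\psi)$. Squaring and integrating in $\omega$ yields
$$\|\mathcal F\psi\|_{L_2(|\xi|\le n^{3/2})}\le e^{Cn}\big(\mathcal Q(\psi)^{1/2}+n^{-n/2}\|\psi\|\big).$$

Finally, extend $\psi$ to $\widetilde\psi$ on $\mathbb R^{d+1}$ by an operator that is bounded in both $L_2$ and $H^1$. Apply Plancherel's theorem to $\|\psi\|^2=\int(\mathbf 1_{D_T}\psi)\widetilde\psi$ and split at $|\xi|=n^{3/2}$. This gives
$$\|\psi\|\le C\|\mathcal F\psi\|_{L_2(|\xi|\le n^{3/2})}+Cn^{-3/2}\|\psi\|_{H^1(D_T)}.$$
For large $n$, the term $e^{Cn}n^{-n/2}\|\psi\|$ can be absorbed. ∎

## 4 Upper Bounds for the Loss

### 4.1 Horizons Below $T_*$

We use a quadratic storage function, as in linear-quadratic control [21].

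**Proposition 4.1.** *Let $T<T_*$. There is $\kappa=\kappa(\lambda,L,T)>0$ with the following property. For all measurable $V,W$ with values in $[\lambda-L,\lambda+L]$ and all $\psi\in L_2(D_T)$, the functions $v=A_V^{-1}\psi$ and $w=A_W^{-1}\psi$ satisfy*
$$(v,w)\ge\kappa\big(\|v\|^2+\|w\|^2\big).$$

*Proof.* The solution of $r'=F(r)$, $r(0)=0$, exists on $[0,T_*)$. By continuous dependence and time reversal, for some $\varepsilon>0$ the problem
$$-R'=F(R)+\varepsilon,\qquad R(T)=0,$$
has a solution on $[0,T]$. It is nonnegative because $F(0)>0$.

Put $z_\pm=v\pm w$. The forcing cancels in the equation for $z_-$:
$$\partial_tz_--\nu\Delta z_-=\lambda z_-+(V-\lambda)v-(W-\lambda)w .$$
Since $|v|+|w|=\max\{|z_+|,|z_-|\}$, testing with $z_-$ gives
$$\frac d{dt}\int_Dz_-^2\,dx\le\int_D\Big(2\lambda z_-^2+2L|z_-|\max\{|z_+|,|z_-|\}\Big)dx .$$
Considering each value of the maximum separately, we have pointwise
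$$2LR\,|z_-|\max\{|z_+|,|z_-|\}\le z_+^2+\max\{2LR,L^2R^2\}\,z_-^2 .$$
Consequently,
$$\frac d{dt}\Big(R\int_Dz_-^2\,dx\Big)\le\int_D\Big(z_+^2+\big(R'+F(R)-1\big)z_-^2\Big)dx=\int_D\Big(z_+^2-(1+\varepsilon)z_-^2\Big)dx .$$
The left-hand side integrates to zero over $[0,T]$, because $z_-(0)=0$ and $R(T)=0$. Hence $(1+\varepsilon)\|v-w\|^2\le\|v+w\|^2$. This is the claim with $\kappa=\varepsilon/(4+2\varepsilon)$. ∎

*Proof of Theorem 1.1.* Fix $\phi\in\mathcal H$. Let $V,W$ be the slopes in (2.3) for $g=g_s$, and apply Proposition 4.1 to $\psi=g_s-\phi$. Then $w=u_s-S(\phi)$, and Young's inequality gives
$$(\widehat u_s,g_s-\phi)=(u_s-h,v)=(w,v)+(S(\phi)-h,v)\ge\kappa\|w\|^2-\frac1{2\kappa}\mathcal J(\phi).$$
Moreover $\|w\|^2\ge\mathcal J(g_s)-2\mathcal J(\phi)$. We integrate (2.1) and use that the loss is non-increasing:
$$\kappa s\,\mathcal J(g_s)\le\frac12\|\phi\|_{\mathcal H}^2+\Big(2\kappa+\frac1{2\kappa}\Big)s\,\mathcal J(\phi).\qquad∎$$

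**Remark 4.2.** Only the sign of the diffusion term was used. The proof also applies to Neumann boundary conditions. It covers the general operators $\mathcal L$ of [11] as well: if their bilinear form is bounded below by $-\lambda_0\|\cdot\|^2_{L_2(D)}$, replace $\lambda$ by $\lambda+\lambda_0$.

### 4.2 Arbitrary Horizons

*Proof of Theorem 1.3(i).* With the same notation, $g_s-\phi=A_Vw+(V-W)w$. Also $(u_s-h,w)=\mathcal J(g_s)-\mathcal J(\phi)+\frac12\|w\|^2$. Since $|V-W|\le2L$,
$$(\widehat u_s,g_s-\phi)=(u_s-h,w)+\big((V-W)\widehat u_s,w\big)\ge\mathcal J(g_s)-\mathcal J(\phi)-2L^2\|\widehat u_s\|^2. \tag{4.1}$$

The adjoint solves $-\partial_t\widehat u_s-\nu\Delta\widehat u_s=V\widehat u_s+u_s-h$, and the right-hand side has norm at most $C\|u_s-h\|$. Testing with $\widehat u_s$ and with $-\partial_t\widehat u_s$ gives
$$\|\widehat u_s\|_{H^1(D_T)}\le C\nu^{-1/2}\|u_s-h\| .$$
Apply Lemma 3.3 to $\widehat u_s$ with $n=\lceil C_1\nu^{-1/3}\rceil$ and $C_1$ large. Then (4.1) becomes
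$$(\widehat u_s,g_s-\phi)\ge\tfrac12\mathcal J(g_s)-\mathcal J(\phi)-e^{C\nu^{-1/3}}\mathcal Q(\widehat u_s). \tag{4.2}$$
We integrate (2.1) as before and use $\int_0^\infty\mathcal Q(\widehat u_s)\,ds\le\mathcal J(0)$. ∎

## 5 Construction of the Hard PDEs

Throughout this section $T>T_*(\lambda,L)$.

### 5.1 Two Phases with Opposite Adjoints

**Lemma 5.1.** *There are functions $V_\pm,W_\pm,h_\pm,P,g^\dagger\in C^\infty([0,T])$ and a compact interval $I\subset(0,T)$ such that:*

1. *$|V_\pm-\lambda|<L$ and $|W_\pm-\lambda|<L$ on $[0,T]$;*
2. *$h_\pm'-W_\pm h_\pm=g^\dagger$ and $h_\pm(0)=0$;*
3. *$-P'-V_\pm P=\pm h_\pm$ and $P(T)=0$;*
4. *$V_\pm=W_\pm$ outside $I$, and $h_\pm>0$ on $I$;*
5. *$h_+(t)\ge\kappa t$ and $P(t)\ge\kappa(T-t)$ on $[0,T]$.*

*Proof.* By continuity of (1.4), choose $L_0\in(0,L)$ with $T_*(\lambda,L_0)<T$.

*Step 1: An ansatz.* For functions $0\le b\le a\le1$ on $[0,\infty)$, put
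$$\overline V=\lambda+L_0(1-a),\qquad V_\pm=\overline V\mp L_0a,\qquad W_\pm=\overline V\pm L_0(2b-a).$$
All of these take values in $[\lambda-L_0,\lambda+L_0]$. Solve the linear system
$$P'=-\overline VP-Z,\qquad Z'=\overline VZ+L_0^2\,a(2b-a)P,\qquad P(0)=1,\quad Z(0)=0, \tag{5.1}$$
and set $h_\pm=L_0aP\pm Z$. The first equation says that $-P'-V_\pm P=\pm h_\pm$. For smooth $a$ and $b$, the second gives
$$(h_+'-W_+h_+)-(h_-'-W_-h_-)=2Z'-2\overline VZ-2L_0^2\,a(2b-a)P=0 .$$
We define $g^\dagger$ as the common value of the two brackets. If $a(0)=0$, then $h_\pm(0)=0$.

*Step 2: The extremal trajectory.* For $R_1\ge2/L_0$, let
$$t_1=\int_{R_1}^\infty\frac{dR}{1+2\lambda R+L_0^2R^2},\qquad t_2=\int_0^{R_1}\frac{dR}{1+2(\lambda+L_0)R}.$$
At $R_1=2/L_0$ we have $t_1+t_2=T_*(\lambda,L_0)<T$. The integral $t_2$ diverges as $R_1$ increases to the positive zero of its denominator, or to infinity if there is none. We can therefore fix $R_1$ with $t_1+t_2=T$.

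Take $a=b=\mathbf 1_{[0,t_1]}$ in (5.1). For $t>0$, the function $Z$ is positive up to and including the first zero of $P$. The quotient $R=P/Z$ starts from $+\infty$ and solves
$$-R'=1+2\lambda R+L_0^2R^2\quad(t<t_1),\qquad-R'=1+2(\lambda+L_0)R\quad(t>t_1).$$
Thus $R$ decreases to $R_1$ at time $t_1$ and to $0$ at time $T$. It follows that
$$P>0\text{ on }[0,T),\qquad P(T)=0>P'(T),\qquad Z>0\text{ on }(0,T],\qquad L_0P\pm Z>0\text{ on }[0,t_1]. \tag{5.2}$$
The last property uses $L_0R\ge2$ on $(0,t_1]$.

*Step 3: Smoothing.* For small $\varepsilon>0$, choose smooth $0\le b\le a\le1$ as follows. The function $a$ increases from $0$ to $1$ on $[0,\varepsilon]$, with $a'(0)>0$. It equals $1$ on $I=[\varepsilon,t_1]$ and vanishes beyond $t_1+\varepsilon$. The function $b$ is supported in $I$ and equals $1$ on $[2\varepsilon,t_1-\varepsilon]$.

As $\varepsilon\to0$, the coefficients of (5.1) converge boundedly almost everywhere to those of Step 2. The solutions converge uniformly on $[0,T+1]$, and in $C^1$ near $T$. By (5.2), for small $\varepsilon$ the function $P$ has a simple first zero $T_\varepsilon$, and $T_\varepsilon\to T$. Likewise $h_\pm>0$ on $I$, and $h_+\ge Z>0$ on $[t_1,T_\varepsilon]$.

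On $[0,\varepsilon]$, the monotonicity of $a$ gives $|Z(t)|\le Ct\,a(t)$ with $C$ independent of $\varepsilon$. Hence $h_+\ge L_0a/2$ there. Also $W_\pm-V_\pm=\pm2L_0b$ vanishes outside $I$. All five properties thus hold on $[0,T_\varepsilon]$.

*Step 4: Rescaling.* Let $\varrho=T_\varepsilon/T$ and replace $t$ by $\varrho t$ in all functions. Multiply $V_\pm,W_\pm,h_\pm$ by $\varrho$, and multiply $g^\dagger$ by $\varrho^2$. Properties 2–5 then hold on $[0,T]$. Property 1 holds for small $\varepsilon$ because $L_0<L$. ∎

We next realize $V_\pm$ as tangent slopes and $W_\pm$ as secant slopes. Let $r_1=\min_I\min\{h_+,h_-\}>0$. Given $\varepsilon>0$, there are $r_0\in(0,r_1)$ and $\rho\in C^\infty(\mathbb R)$ with
$$\rho=0\text{ on }[-r_0,r_0],\qquad\rho(u)=u\text{ for }|u|\ge r_1,\qquad0\le\rho'\le1+\varepsilon .$$
Choose $\iota\in C_c^\infty(\mathbb R)$ with $|\iota'|\le1$ and $\iota(u)=u$ for $|u|\le1+\|h_+\|_{L_\infty}+\|h_-\|_{L_\infty}$. Define
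$$q_\pm(t,u)=\lambda u+\big(V_\pm(t)-\lambda\big)\iota(u)+\big(W_\pm(t)-V_\pm(t)\big)\rho(\iota(u)).$$
Then $\partial_uq_\pm-\lambda=\iota'\cdot\big((1-\rho')V_\pm+\rho'W_\pm-\lambda\big)$, where $\rho'$ is evaluated at $\iota(u)$. For small $\varepsilon$, properties 1 and 4 give
$$\sup|\partial_uq_\pm-\lambda|<L,\qquad q_\pm(t,u)=V_\pm u\ \text{ for }|u|\le r_0,\qquad q_\pm(t,h_\pm)=W_\pm h_\pm. \tag{5.3}$$
In particular $h_\pm'-q_\pm(t,h_\pm)=g^\dagger$. All these objects are now fixed, and none depends on $\nu$.

### 5.2 Lamination of the Two Phases

Let $\delta>0$ be small and $\nu\le\delta^5$. Constants in this subsection are independent of $\delta$. Put
$$k=\delta^{3/2}\nu^{-1/2}\ge\delta^{-1},\qquad\ell=\delta/k,\qquad\text{so that}\qquad\nu/\ell^2=\delta .$$
Let $m_\delta$ be the mollification of $r\mapsto\operatorname{sgn}\sin(2\pi r)$ with radius $\delta$, and let $m(x)=m_\delta(kx_1)$. Define
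$$q^0=\tfrac{1+m}2\,q_++\tfrac{1-m}2\,q_-,\qquad V^0=\tfrac{1+m}2\,V_++\tfrac{1-m}2\,V_- .$$
The function $q^0$ is smooth and satisfies (1.3) with a uniform margin. Its derivative $q^0_{uu}$ is uniformly bounded, and $q^0=V^0u$ for $|u|\le r_0$.

Let $\Sigma=\partial D\cup\{x:2kx_1\in\mathbb Z\}$ and
$$D_\pm=\{x\in D:\ \pm\sin(2\pi kx_1)>0,\ \operatorname{dist}(x,\Sigma)>3\ell\}.$$
We have
$$\big|\{x\in D:\operatorname{dist}(x,\Sigma)\le6\ell\}\big|\le C\delta,\qquad\Big|\int_Dm\psi\,dx\Big|\le C\delta\|\psi\|_{C^1(\overline D)}. \tag{5.4}$$
The second bound follows from the divergence theorem, since $m$ has an $x_1$-primitive bounded by $1/k$.

Let $u^\dagger$ solve (1.1) with $q=q^0$, $f=0$ and $g=g^\dagger$. Put $p^\dagger=(A^*_{V^0})^{-1}u^\dagger$. Both functions are bounded by a constant $C$, and they are smooth in $D_T$ by interior parabolic regularity.

**Lemma 5.2.** *On $[0,T]\times D_\pm$ we have $|u^\dagger-h_\pm|+|p^\dagger\mp P|\le C\delta$.*

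*Proof.* Suppose that on a cylinder $[0,T]\times B(\bar x,\ell)$ a function $z$ satisfies
$$z(0,\cdot)=0,\qquad |z|\le M,\qquad|\partial_tz-\nu\Delta z-Uz|\le M\delta,\qquad\text{where }|U|\le\Lambda .$$
Since $\nu/\ell^2=\delta$, the comparison principle bounds $\pm z$ by
$$Me^{\Lambda t}\big(|x-\bar x|^2/\ell^2+(2d+1)\delta t\big).$$
Hence $|z(t,\bar x)|\le CM\delta$.

Let $x_0\in D_\pm$. The ball $B(x_0,2\ell)$ lies in $D$, and $q^0=q_\pm$ on it. There $u^\dagger$ and $h_\pm$ solve the same equation. We apply the estimate to $z=u^\dagger-h_\pm$ for every $\bar x\in B(x_0,\ell)$ and obtain $|u^\dagger-h_\pm|\le C\delta$ on $[0,T]\times B(x_0,\ell)$.

On this smaller cylinder, Lemma 5.1 gives
$$(-\partial_t-\nu\Delta-V_\pm)(p^\dagger\mp P)=u^\dagger-h_\pm$$
with zero terminal value. The time-reversed estimate completes the proof. ∎

By (5.4), $|D_+|=|D|/2+O(\delta)$. With $j_0=\frac1{16}|D|\int_0^Th_+^2\,dt$, we therefore have for small $\delta$
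$$2j_0\le\tfrac12\|u^\dagger\|^2\le C. \tag{5.5}$$

## 6 Plateaus of the Loss

### 6.1 A Trapping Estimate

A small initial gradient alone would not suffice, because the flow could leave along a direction of negative curvature. The next lemma excludes this.

**Lemma 6.1.** *Consider an admissible problem with $f=0$ and $q(\cdot,0)=0$. Let $V=q_u(\cdot,0)$ and $p=(A_V^*)^{-1}h$. Assume that*
$$\big|p\cdot\big(q(\cdot,u)-Vu\big)\big|\le\tfrac12u^2\qquad\text{on }D_T\text{ for all }|u|\le r_0. \tag{6.1}$$
*Let $r=r_0/(C_BTe^{\Lambda T})$, and let $\beta_0>0$ satisfy $\mathcal Q(p)\le\beta_0^2$. Then*
$$\mathcal J(g_s)\ge\mathcal J(0)-r\beta_0\qquad\text{for all }s\le r/\beta_0 .$$

*Proof.* Let $\|g\|_{\mathcal H}\le r$ and $u=S(g)$. By (2.2) and the maximum principle, $|u|\le r_0$. Since $(h,u)=(p,A_Vu)$, assumption (6.1) gives
$$\mathcal J(0)-\mathcal J(g)=(p,g)+\big(p,q(\cdot,u)-Vu\big)-\tfrac12\|u\|^2\le(p,g)\le\beta_0\|g\|_{\mathcal H}. \tag{6.2}$$
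As long as $\|g_s\|_{\mathcal H}\le r$, the first identity in (2.1) and the Cauchy–Schwarz inequality yield
$$\|g_s\|_{\mathcal H}^2\le s\big(\mathcal J(0)-\mathcal J(g_s)\big)\le s\beta_0\|g_s\|_{\mathcal H}.$$
Thus $\|g_s\|_{\mathcal H}$ cannot reach $r$ before time $r/\beta_0$. The claim follows from (6.2). ∎

### 6.2 Data with a Small Error

*Proof of Theorem 1.3(ii).* Fix a small $\delta$ and take $q=q^0$. Choose a Gevrey cutoff $0\le\chi\le1$ as in Lemma 3.2 that equals $1$ outside a subset of $D$ of measure at most $\delta$; see [3, Section 1.4]. We prescribe $p$ and define the data from it:
$$p=P(t)\chi(x)m(x),\qquad h=A^*_{V^0}p=(-P'-V^0P)\chi m-\nu P\,\Delta(\chi m).$$

We have $|\nabla^jm|\le C\ell^{-j}$ for $j=1,2$. Hence $\nu|\Delta(\chi m)|\le C\delta$ once $\nu$ is small in terms of $\delta$, with $C$ independent of $\delta$. So $|h|\le C$. On $D_\pm\cap\{\chi=1\}$, Lemma 5.1 gives $|h-h_\pm|\le C\delta$. Lemma 5.2 and (5.4) now imply
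$$\mathcal J(g^\dagger)=\tfrac12\|u^\dagger-h\|^2\le C\delta .$$
For sufficiently small $\delta$, this is at most $\varepsilon$, and (1.6) follows from (5.5).

The left-hand side of (6.1) vanishes. Since $k^{2/3}=\delta\nu^{-1/3}$, Lemma 3.2 gives $\mathcal Q(p)^{1/2}\le Ce^{-\kappa\nu^{-1/3}}$, with constants that now depend on $\delta$. Lemma 6.1 proves the claim after decreasing $\kappa$. ∎

### 6.3 Noise-Free Data

For $h=u^\dagger$, Lemma 5.2 only shows that the two phases cancel up to a power of $\nu$. We correct the tangent slope so that the adjoint becomes exactly orthogonal to $\mathcal P_n$, while leaving the data unchanged.

*Proof of Theorem 1.2.* Take
$$\delta=\nu^{1/5},\qquad h=u^\dagger,\qquad\gamma=\frac1{80(d+5)},\qquad n=\lfloor\nu^{-\gamma}\rfloor .$$

*Step 1: An inverse inequality.* On a convex body, Markov's inequality [20] states that $\|\nabla\psi\|_{L_\infty}\le Cn^2\|\psi\|_{L_\infty}$ for $\psi\in\mathcal P_n$. Hence $|\psi|$ exceeds half its maximum on a set of measure at least $\kappa n^{-2(d+1)}$, and so $\|\psi\|_{L_\infty}\le Cn^{d+1}\|\psi\|_{L_2}$.

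Because $\partial D$ is $C^2$, the set $\overline{D_T}$ is a union of congruent closed circular cylinders. Applying these inequalities on each cylinder gives
$$\|\psi\|_{C^2(\overline{D_T})}\le Cn^{d+5}\|\psi\|\le C\delta^{-1/16}\|\psi\|\qquad\text{for }\psi\in\mathcal P_n. \tag{6.3}$$

*Step 2: Removing the moments of the adjoint.* Choose a smooth cutoff $0\le\zeta\le1$ supported in $[\delta^{1/4},T-\delta^{1/4}]\times D_+$. We require $\zeta=1$ whenever $t\in[2\delta^{1/4},T-2\delta^{1/4}]$, $x\in D_+$ and $\operatorname{dist}(x,\Sigma)>6\ell$. We can arrange that
$$|\partial_t\zeta|\le C\delta^{-1/4},\qquad|\nabla_x^j\zeta|\le C\ell^{-j}\quad(j=1,2).$$
By (5.4) and Lemma 5.2,
$$\|\zeta-\tfrac12(1+m)\|_{L_1}\le C\delta^{1/4},\qquad\|p^\dagger-Pm\|_{L_1}\le C\delta .$$
Combining these bounds with (5.4) and (6.3), we find for $\psi\in\mathcal P_n$
$$(\zeta\psi,\psi)\ge\big(\tfrac12-C\delta^{1/8}\big)\|\psi\|^2,\qquad|(p^\dagger,\psi)|\le C\delta^{15/16}\|\psi\| .$$
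For small $\nu$ there is therefore a unique $\Pi\in\mathcal P_n$ such that
$$p:=p^\dagger-\zeta\Pi\ \perp\ \mathcal P_n .$$
It satisfies $\|\Pi\|\le C\delta^{15/16}$, and hence $\|\Pi\|_{C^2}\le C\delta^{7/8}$. Since $\nu/\ell^2=\delta$, we obtain
$$|A^*_{V^0}(\zeta\Pi)|\le C\delta^{5/8}.$$

*Step 3: Correcting the nonlinearity.* By property 5 of Lemma 5.1 and by Lemma 5.2, both $h$ and $p$ are at least $\kappa\delta^{1/4}$ on the support of $\zeta$. The function
$$\Gamma=-\frac{A^*_{V^0}(\zeta\Pi)}{hp},$$
extended by zero, thus belongs to $C_c^\infty(D_T)$ and satisfies $|\Gamma|\le C\delta^{1/8}$. Define
$$q(t,x,u)=q^0(t,x,u)+\Gamma(t,x)\,\iota(u)\big(h(t,x)-\iota(u)\big).$$
The added term is smooth, and its first two $u$-derivatives are $O(\delta^{1/8})$. For small $\nu$ the problem is therefore admissible, and (1.6) holds by (5.5).

On the support of $\Gamma$ we have $\iota(h)=h$. Hence $q(\cdot,h)=q^0(\cdot,h)$, and $h=S(g^\dagger)$ also for the new nonlinearity. For $|u|\le r_0$,
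$$q=Vu-\Gamma u^2,\qquad\text{where }V=V^0+\Gamma h .$$
By the choice of $\Gamma$,
$$A_V^*p=A^*_{V^0}p^\dagger-A^*_{V^0}(\zeta\Pi)-\Gamma hp=h .$$
So $p$ is the function appearing in Lemma 6.1. Condition (6.1) holds because $|p\Gamma|\le C\delta^{1/8}\le\frac12$.

*Step 4: Conclusion.* The construction did not involve the NN. For every admissible NN, Lemma 3.1 gives $\mathcal Q(p)^{1/2}\le CE_n$. Lemma 6.1 with $\beta_0=CE_n$ finishes the proof. ∎

### 6.4 Spurious Local Minima for Two Trajectories

The two phases can also be assigned to two experiments that share one source. With Neumann boundary conditions, the plateau then becomes permanent, and the nonlinearity need not depend on $x$ or $\nu$.

**Proposition 6.2.** *Impose homogeneous Neumann conditions in (1.1). Let $S_1,S_2$ be the solution maps for initial values $f_1,f_2$, and let*
$$\mathcal J_2(g)=\tfrac12\sum_{i=1}^2\|S_i(g)-S_i(g^\dagger)\|^2 .$$

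*(i) If $T<T_*$, every critical point of $\mathcal J_2$ is a global minimizer.*

*(ii) If $T>T_*$, there are a smooth $q(t,u)$ satisfying (1.3), a smooth $g^\dagger(t)$ and constants $f_1,f_2$ with the following property. For every $\nu>0$, the initial point $g=0$ is a strict local minimizer of $\mathcal J_2$ in $L_\infty(D_T)$, and $\mathcal J_2(0)>0$.*

*Proof.* (i) By Proposition 4.1 and Remark 4.2, the derivative of $\mathcal J_2$ at $g$ in the direction $g-g^\dagger$ is at least $2\kappa\mathcal J_2(g)$.

(ii) The functions $n_\pm=q_\pm-\lambda u$ have compact support in $u$. For large $M$, put
$$U(t)=Me^{\lambda t},\qquad q(t,u)=\lambda u+n_+(t,u)+n_-(t,u-U(t)),\qquad f_1=0,\qquad f_2=M .$$
The two nonlinear terms are supported in disjoint intervals of $u$, so (1.3) holds. By (5.3), $S_1(g^\dagger)=h_+$ and $S_2(g^\dagger)=U+h_-$.

If $\|g\|_{L_\infty}$ is small, then $S_1(g)=v_+$ and $S_2(g)=U+v_-$, where $v_\pm=A_{V_\pm}^{-1}g$ with Neumann conditions. Lemma 5.1 gives $(h_\pm,v_\pm)=\pm(P,g)$. The linear terms in the loss cancel, and
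$$\mathcal J_2(g)=\tfrac12\|h_+\|^2+\tfrac12\|h_-\|^2+\tfrac12\|v_+\|^2+\tfrac12\|v_-\|^2.\qquad∎$$

The standard parabolic estimates used throughout can be found in [7, 8].
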